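# Federated Private Recommendation against an Observer of $k$ Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Song and Fragouli defined privacy for federated bandits against an observer of one time slot. Most other work protects against an observer of the whole run. We determine the optimal regret under pure $\epsilon$-differential privacy against an observer of any number $k$ of recommendations. Consider $M$ agents, $K$ arms and $N=MT$ customers. If the protected customer's own recommendation is hidden, the minimax regret is, up to logarithmic factors and capped at $N$,
$$M+\frac1\epsilon+\sqrt{KN}+\min\Big\{(KN)^{2/5}(k/\epsilon)^{1/5},\ (K^2N/\epsilon)^{1/3},\ K^{1/3}N^{2/3}\Big\}.$$
If that recommendation may be seen, two observations already cost $K/\epsilon$. In this case we find the exact asymptotic regret for every $k$, on every connected network. It interpolates linearly in $\ln k/\ln T$ between the non-private and the fully private constants. In particular, the non-private Lai–Robbins constant is attainable under the original definition.

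## I. Introduction

A chain of stores learns what to recommend faster when its branches pool their customers' reactions. Each recommendation then carries information about earlier customers, and hiding that information costs regret. Li, Song and Fragouli [1] posed this trade-off as the *federated private bandit* problem. They proposed master-worker and decentralized algorithms with regret bounds of order $MK(\epsilon^{-1}\log T)^{2.25}$.

Their Definition 1 constrains what an agent outputs in a single slot. The discussion after it has in mind an adversary who watches every slot. Many natural adversaries lie in between, such as customers who compare notes or an attacker with a batch of fake accounts. We ask how the price of privacy depends on how much the adversary sees.

### A. Related Work

For an observer of all actions, privacy costs order $K\log T/\epsilon$ on a fixed instance [2], [3], and at least $K/\epsilon$ in the minimax sense [4]. Azize *et al.* [5] found the private analogue of the Lai–Robbins constant [6] for Bernoulli arms. They introduced the divergence $d_\epsilon$ used below, and a two-step change of measure that we adapt. Later federated work, such as [7], [8], also protects entire sequences of actions or messages.

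Restricted observers appear in mechanism design as *marginal* privacy (one other participant) [9] and *joint* privacy (all other participants) [10]. A recent paper [11] studies the minimax regret under joint privacy, where the terms $1/\epsilon$ and $K^{1/3}N^{2/3}$ already appear. The settings of [5] and [11] are the large-$k$ endpoints of our two models, and we claim no novelty there. The *instantaneous* privacy of [12] is a different notion, since it conditions on all earlier actions. We know of no previous regret characterization in terms of $k$.

We borrow amplification by subsampling [13], clipped likelihood-ratio tests [14], and the estimate-check-recover structure of [15]. We also use the folklore device of covering rare outputs with data-independent ones.

### B. Main Contributions

Let $\Psi_k$ be the three-term minimum in the abstract. Our results are as follows.

| Observer sees | Minimax regret (up to logarithms, capped at $N$) | Pulls of a suboptimal arm (up to $o(\ln T)$) |
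|---|---|---|
| $k$ other customers | $M+\sqrt{KN}+1/\epsilon+\Psi_k$ | $\ln T/\mathrm{kl}$ |
| any $k\ge2$ customers | $M+\sqrt{KN}+K/\epsilon$ | $\ln k/d_\epsilon+\ln(T/k)/\mathrm{kl}$ |

i) We give a master-worker algorithm and a matching lower bound for every coalition size. The price can grow as $k^{1/5}$. For $k=1$, the case of [1], it is $\tilde O(1/\epsilon)$ rather than $K/\epsilon$.

ii) We show that the protected customer's recommendation and one more force the full minimax price $K/\epsilon$.

iii) We give a decentralized algorithm with the exact optimal constant for every $k$, for Bernoulli and Gaussian rewards. Its main tool is a form of amplification that works even when the adversary sees that the protected customer was sampled.

## II. System Model and Problem Formulation

### A. Federated Private Bandit Framework

There are $M$ agents, $K\ge2$ arms and a known horizon $T$. A *cell* $c=(i,t)$ is the customer of agent $i$ in slot $t$, so there are $N=MT$ cells. A *table* $x$ gives each cell a row of rewards $(x_c(a))_{a\in[K]}$. The agent recommends an arm $A_c$ and observes only $x_c(A_c)$. Between slots, agents communicate with an aggregator (master-worker) or with their neighbors in a connected graph (decentralized).

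In a stochastic instance the rows are independent and $x_c(a)$ has mean $\mu_a$. Put $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$, and let $N_a$ count the pulls of $a$ by all agents. The regret is
$$R=\sum_a\Delta_a\,\mathbb E N_a .$$

We order cells by slot and then by agent. Every federated algorithm is then a sequential algorithm with $N$ rounds. Only one entry per row is observed, so we may couple the entries within a row as we like.

### B. Differential Privacy

**Definition 1.** An algorithm is *$(k,\epsilon)$-private* if
$$\Pr\nolimits_x(A_C=z)\le e^\epsilon\Pr\nolimits_{x'}(A_C=z)\tag{1}$$
for every cell $c$, all tables $x,x'$ that differ only in row $c$, every set $C$ of at most $k$ cells, and every $z\in[K]^C$. It is *$(k,\epsilon)$-coalition private* if (1) holds whenever $c\notin C$.

We call the cells of $C$ *probes*. Choosing probes adaptively gains nothing, because each possible view is still an event $\{A_C=z\}$.

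For $k=1$ the two notions coincide, since $A_c$ does not depend on row $c$. They then imply the requirement that [1] places on actions. We treat messages separately for each algorithm. At the other end, $(N,\epsilon)$-privacy is the standard notion, and $(N-1,\epsilon)$-coalition privacy is joint privacy.

## III. Federated Private Multi-Armed Bandits

### A. Master-Worker Algorithm

In this subsection rewards lie in $[0,1]$, $\epsilon\le1$, and the aggregator and its links are trusted. We may assume $K\le N$ and $\epsilon\ge1/N$, since otherwise the upper bounds are trivial.

The algorithm explores in a fraction $f$ of the cells. A coalition therefore learns the status of only about $fk$ arms, and only that many elimination decisions must be hidden at once.

There are $H=\lceil\log_2(T+1)\rceil$ epochs. Epoch $j$ has $2^{j-1}$ slots, and the last is cut at $T$. Set
$$f=\min\{1,KN/\Psi_k^2\},\quad \gamma=\frac1{4N},\quad \Lambda=(K(N+1))^H,\quad u=\ln\frac{16\Lambda}{\epsilon\gamma},\quad m=5fk+u,$$
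$$\eta=\min\Big\{\frac12,\frac{\epsilon K}{100fu}\Big\},\qquad \eta'=\min\Big\{\eta,\frac{\epsilon K}{100f\min(K,m)}\Big\},$$
$$n_j=fM2^{j-1}/K,\qquad e_j=\sqrt{2n_ju}+2u/\eta,\qquad e_j'=\sqrt{2n_ju}+2u/\eta' .$$

> **Algorithm 1: Sparse private elimination**
>
> Start with active set $\mathcal A_1=[K]$ and leader $\ell_1=1$. In epoch $j$:
>
> 1. Each cell draws an independent secret *tag*: each arm with probability $f/K$, and no tag otherwise. It plays its tag if that is an active arm, and $\ell_j$ otherwise.
> 2. For $a\in\mathcal A_j$, the aggregator collects the sum $S_{j,a}$ of the rewards in cells tagged $a$.
> 3. It draws a *fine score* $S_{j,a}+\mathrm{Lap}(1/\eta)$ and a *coarse score* $S_{j,a}+\mathrm{Lap}(1/\eta')$. Both are rounded to the nearest element of $\{0,\dots,N\}$.
> 4. Let $\ell_{j+1}$ be the active arm with the largest fine score $v_j$, with ties broken by index.
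> 5. Let $\mathcal A_{j+1}$ consist of $\ell_{j+1}$ and the active arms with coarse score at least $v_j-2e_j'$.
>
> At the start, the aggregator secretly replaces this *normal run* by one of two decoys, each with probability $\gamma$.
>
> *Decoy I:* in Step 4, $(\ell_{j+1},v_j)$ is always drawn uniformly from $[K]\times\{0,\dots,N\}$.
>
> *Decoy II:* all leaders are independent and uniform, all arms stay active, and $f$ is replaced by one uniform draw from $[0,1]$.

**Theorem 1 (Privacy of Algorithm 1).** *Algorithm 1 is $(k,\epsilon)$-coalition private.*

**Theorem 2 (Regret of Algorithm 1 and optimality).** *For $1\le k<N$ let*
$$\mathcal R=\min\{N,\ M+1/\epsilon+\sqrt{KN}+\Psi_k\}.$$
*Algorithm 1 has regret $O(\mathcal R\log^5N)$ on every instance. Every $(k,\epsilon)$-coalition private algorithm has regret $\Omega(\mathcal R)$ on some Bernoulli instance. The constants are universal.*

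*Proof outline.* The protected row changes the sum of one secret random arm. Privacy therefore follows from an $\ell_1$ bound on the gradient of the observer's likelihood. For the lower bound, we make a random half of the arms bad. A low-regret algorithm must explore every good arm and avoid the bad ones, so the probes reveal many labels. Full proofs are in Appendices C and D.

*Remark:* For $k=1$ we have $\Psi_1\le\sqrt{KN}+1/\epsilon$, so privacy adds only $\tilde O(1/\epsilon)$. This changes when the protected cell may be one of two probes.

**Theorem 3 (Two probes).** *For every $k\ge2$, the minimax regret of $(k,\epsilon)$-private algorithms is $\min\{N,\,M+\sqrt{KN}+K/\epsilon\}$ up to logarithmic factors.*

The proof is in Appendix E.

### B. Decentralized Algorithm

Now the reward laws $P_\mu$ are either Bernoulli with $\mu\in(0,1)$, or Gaussian with a known common variance. For $\mu<\nu$ and $\beta>0$ define
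$$d_\beta(\mu,\nu)=\inf_Q\big\{\beta\,\mathrm{TV}(P_\mu,Q)+\mathrm{KL}(Q\|P_\nu)\big\},\qquad \mathrm{kl}(\mu,\nu)=\mathrm{KL}(P_\mu\|P_\nu).$$

**Lemma 1 (Clipped likelihood ratio).** *There is a non-increasing function $\varphi=\varphi^{\mu,\nu}_\beta$, with values in an interval of length $\beta$ containing $0$, such that*
$$\mathbb E_\nu e^{\varphi}=1,\qquad \mathbb E_\mu\varphi=d_\beta(\mu,\nu).$$
*The infimum is attained at $dQ=e^\varphi dP_\nu$. Moreover, $d_\beta$ is positive, is continuous in $(\mu,\nu)$, and increases to $\mathrm{kl}$ as $\beta\to\infty$.*

The algorithm first checks a candidate arm with full privacy, to error probability about $1/k$. A sparse audit with much less clipping then reduces the error to about $1/T$.

Let $s(z)=1/(1+e^{-z})$ and $\psi(\mu)=\mathbb E_\mu s(X)$. The function $\psi$ has a continuous positive derivative. Put
$$L=\ln T,\quad \xi=L^{-1/8},\quad b=\tfrac12\ln L,\quad J=2\lceil L\rceil,\quad W=\lceil kL^4\rceil,$$
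$$h_1=\min\{L,\ln(KW)\},\qquad h_2=L-h_1 .$$
The *noisy average* of $n$ rewards is $\big(\sum s(X_i)+\mathrm{Lap}(1/\epsilon)\big)/n$.

Given a candidate $\ell$, estimates $\hat\mu_a<\theta$ and samples of each arm $a\ne\ell$, let $Z_a$ be the sum of $\varphi_\beta^{\hat\mu_a,\theta}$ over the samples of $a$. The procedure $\mathrm{Test}(\beta,h)$ draws $U$ uniformly from $[0,\xi L]$ and passes with probability $s(\min_{a\ne\ell}Z_a-h-U)$.

> **Algorithm 2: Private check and hidden audit**
>
> Agent 1 performs the steps below. It floods the candidate $\ell$ and any order to fall back. The other agents play arm 1 until they hear $\ell$, and then play $\ell$. To *fall back*, each agent runs the private algorithm of Fact 2 alone, on the rewards $s(X)$.
>
> 1. **Estimate.** Pull each arm $\lceil\sqrt L\rceil$ times, and apply $\psi^{-1}$ to its noisy average to get $\hat\mu_a$. Let $\ell=\arg\max_a\hat\mu_a$ and $\theta=\hat\mu_\ell-\xi$. For $a\ne\ell$ let
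> $$n_a=\Big\lceil\frac{h_1+2\xi L}{d_\epsilon(\hat\mu_a,\theta)}\Big\rceil,\qquad n'_a=\frac{h_2+2\xi L}{d_b(\hat\mu_a,\theta)}.$$
> Fall back if any quantity is undefined, or if some $n_a$ or $n_a'$ exceeds $L^2$.
> 2. **Check.** Pull $\ell$ another $\lceil L^2\rceil$ times, and fall back unless its noisy average is at least $\psi(\theta)+L^{-1/4}$. Pull each $a\ne\ell$ another $n_a$ times, and fall back unless $\mathrm{Test}(\epsilon,h_1)$ passes. Only the new rewards are used.
> 3. **Audit.** Reserve $W$ of the next $(K-1)W$ slots for each $a\ne\ell$. Secretly use $J$ independent copies with probability $\xi/J$, and one copy otherwise. Each copy selects each slot reserved for $a$ independently with probability $n_a'/W$. Play the reserved arm if some copy selected the slot, and $\ell$ otherwise. Each copy runs $\mathrm{Test}(b,h_2)$ on its own selections.
> 4. **Decide.** The verdict is the copies' common outcome if they agree, and a fair coin otherwise. On a pass, play $\ell$ to the end. Otherwise fall back.

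**Theorem 4 (Privacy of Algorithm 2).** *For $T\ge T_0(\epsilon)$, Algorithm 2 is $(k,\epsilon)$-private and $(N-1,\epsilon)$-coalition private. Both statements hold even if the observer also sees every message.*

**Theorem 5 (Regret of Algorithm 2 and optimality).** *Fix $\epsilon>0$, a connected network, and an instance with a unique best arm. Suppose $\ln k/\ln T\to\kappa\in[0,1]$. Algorithm 2 satisfies*
$$\lim_{T\to\infty}\frac{R}{\ln T}=\sum_{a:\Delta_a>0}\Delta_a\left(\frac{\kappa}{d_\epsilon(\mu_a,\mu^*)}+\frac{1-\kappa}{\mathrm{kl}(\mu_a,\mu^*)}\right).\tag{2}$$
*Every family of $(k,\epsilon)$-private algorithms with regret $T^{o(1)}$ on all such instances has $\liminf R/\ln T$ at least this large. Under coalition privacy, the optimal constant is the value at $\kappa=0$, for every $k$.*

*Proof outline.* Runs with $J$ copies add only a fraction $\xi$ to the audit's expected cost. However, they multiply by about $J$ both the chance that the protected cell is sampled and the chance of a rare verdict. They therefore dominate exactly the observations that would otherwise be revealing. The lower bound probes the first $k-1$ cells and one late cell. Full proofs are in Appendices F and G.

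*Remark:* With $k=1$, Algorithm 2 satisfies Definition 1 of [1], including its condition on messages, with $\delta=0$. Its leading constant does not depend on $\epsilon$, $M$ or the graph. Whenever $d_\epsilon<\mathrm{kl}$ for some arm, this constant is impossible against an observer of all slots.

## IV. Numerical Examples

We evaluate the formulas in two cases; no simulation is involved.

First take $\epsilon=(KN)^{-1/2}$, $N\ge K^3$ and $M\le\sqrt{KN}$. Up to logarithms, a coalition of $k$ other customers multiplies the non-private regret by $\min\{k^{1/5},K^{1/3}\}$. Two unrestricted probes multiply it by $K$.

Next take Bernoulli means $0.6$ and $0.5$, with $\epsilon=0.01$. Then $\mathrm{kl}\approx0.0204$ and $d_\epsilon=\epsilon/2-\ln(0.6+0.4e^\epsilon)\approx0.00099$. The leading term of the optimal regret is about $101\ln k+4.9\ln(T/k)$.

## V. Conclusion

We determined the privacy-regret trade-off of federated bandits for every number of observed recommendations, both in the worst case and asymptotically on each instance. The minimax results leave logarithmic gaps and trust the aggregator. The exact results need no trusted party, but keep $M$, $K$ and $\epsilon$ fixed. We have not determined the corresponding trade-offs for $\delta>0$.

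## Appendix

### A. Useful facts

**Fact 1** [16]. Every algorithm with $N$ pulls and $K\ge2$ arms has regret $\Omega(\min\{N,\sqrt{KN}\})$ on some Bernoulli instance.

**Fact 2** [3]. For rewards in $[0,1]$, there is an algorithm whose whole action sequence is $\epsilon$-differentially private and which pulls each suboptimal arm $O(\log T)$ times in expectation. The constant depends on the instance and on $\epsilon$.

**Fact 3.** Shifting a $\mathrm{Lap}(1/\eta)$ variable by at most $1$ changes the probability of any event by a factor in $[e^{-\eta},e^\eta]$. Shifting $z$ by at most $\beta$ changes both $s(z)$ and $1-s(z)$ by a factor in $[e^{-\beta},e^\beta]$.

### B. Lemmas

*Proof of Lemma 1.* Let $\varphi$ be $\ln(dP_\mu/dP_\nu)$ clipped to $[t,t+\beta]$. It is non-increasing. By continuity, some $t\in[-\beta,0]$ gives $\mathbb E_\nu e^\varphi=1$. Put $dQ=e^\varphi dP_\nu$.

The density of $P_\mu$ exceeds that of $Q$ only where $\varphi=t+\beta$, and is smaller only where $\varphi=t$. Hence
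$$\mathbb E_\mu\varphi=\beta\,\mathrm{TV}(P_\mu,Q)+\mathbb E_Q\varphi=\beta\,\mathrm{TV}(P_\mu,Q)+\mathrm{KL}(Q\|P_\nu).$$
For any law $Q'$ and any $g$ with oscillation at most $\beta$, the Donsker–Varadhan formula gives
$$\mathbb E_\mu g-\ln\mathbb E_\nu e^g\le\beta\,\mathrm{TV}(P_\mu,Q')+\mathrm{KL}(Q'\|P_\nu).$$
Equality holds at $(\varphi,Q)$. So $d_\beta=\mathbb E_\mu\varphi$, and $d_\beta$ is also the supremum of the left side over $g$.

This supremum is Lipschitz in $(P_\mu,P_\nu)$ for total variation, and it increases to $\mathrm{kl}$ by the same formula. It is positive because $Q$ cannot equal both laws. ∎

**Lemma 2 (Gradient of a product).** *Let $p_a,p'_a\in[0,1]$ satisfy $|p_a'-p_a|\le4\eta\min(p_a,1-p_a)$. Let $\Phi=\prod_ap_a$, and let $\Phi^{(a)}$ be this product with $p_a$ replaced by $p_a'$. Then*
$$\sum_a|\Phi^{(a)}-\Phi|\le8\eta\,\Phi\ln(1/\Phi).$$

*Proof.* Use $\min(p,1-p)\le2p(1-p)\le2p\ln(1/p)$ in each term. ∎

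**Lemma 3 (Agreement of copies).** *Let $J\ge3$ independent copies output $y$ with probabilities $p_1,\dots,p_J$. The verdict is $y$ with probability*
$$F(p)=\tfrac12\Big[1+\prod_rp_r-\prod_r(1-p_r)\Big].$$
*Suppose $p'\in[0,1]^J$, $|p_r'-p_r|\le e^b\min(p_r,1-p_r)$ and $\lambda e^b\le1/2$. Then*
$$|F(p+\lambda(p'-p))-F(p)|\le4\lambda e^bF(p).$$

*Proof.* At every point $p$,
$$\sum_r\min(p_r,1-p_r)\,\partial_rF\le\frac12\sum_r\Big[(1-p_r)\prod_{t\ne r}p_t+p_r\prod_{t\ne r}(1-p_t)\Big]\le F.$$
The last step holds because the $2J$ terms are probabilities of disjoint events on which the copies disagree.

Along the segment from $p$ to $p+\lambda(p'-p)$, each $p_r$ and $1-p_r$ keeps at least half its initial value. Parametrizing the segment by $[0,1]$, we get $|F'|\le2\lambda e^bF$. Integrate and use $e^v-1\le2v$ for $0\le v\le1$. ∎

### C. Proof of Theorem 1

Fix the protected cell $c$, a set $C\not\ni c$ of $k$ probes, and a pattern $z$. Smaller probe sets follow by summation. Define sums and scores for inactive arms too; the algorithm never uses them. Call a tag assignment *light* if at most $m$ probes have tags, and *heavy* otherwise.

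**Light assignments.** Fix light tags for all cells except $c$. Let $B$ be the set of arms that occur as tags of probes, so $|B|\le\min(K,m)$. Suppose first that $c$ has no tag.

Let $\pi=(\ell_{j+1},v_j)_{j\le H}$, which has $\Lambda$ possible values. Given $\pi$, the set of epochs in which $a$ is active is a function of its own coarse scores. Call this set its *status*. The pattern $A_C$ is a function of $\pi$ and the statuses $\alpha=(\alpha_a)_{a\in B}$.

Call $a$ *consistent* with $\pi$ if the following holds in each epoch $j$:

- if $a=\ell_{j+1}$, then $a$ is active and has fine score $v_j$;
- otherwise, $a$ is inactive or loses to $(\ell_{j+1},v_j)$ in Step 4.

By induction on $j$, a normal run produces $\pi$ exactly when all arms are consistent. These events are independent across arms.

Let $p_a$ be the probability that $a$ is consistent, conditioned on status $\alpha_a$ when $a\in B$. Put $\Phi=\prod_ap_a$. The normal run and Decoy I together give $(\pi,\alpha)$ the probability
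$$G=\Gamma\prod_{a\in B}\Pr(\text{status of }a=\alpha_a),\qquad\Gamma=(1-2\gamma)\Phi+\gamma/\Lambda .$$

Giving $c$ the tag $a$ shifts one sum of arm $a$ by at most $1$. Mark the resulting quantities with a superscript $(a)$. By Fact 3, the status probability of $a$ changes by a factor within $e^{\pm\eta'}$. Both $p_a$ and $1-p_a$ change by factors within $e^{\pm2\eta}$. For $a\in B$ this holds because, given its status, consistency depends only on its fine scores. Lemma 2 gives
$$\sum_a|\Gamma^{(a)}-\Gamma|\le8\eta(1-2\gamma)\Phi\ln(1/\Phi)\le8\eta u\,\Gamma .$$
For the last step, use $\ln(1/\Phi)\le u$ if $\Phi\ge\gamma/\Lambda$, and $\Phi\ln(1/\Phi)\le u\gamma/\Lambda$ otherwise. Consequently
$$\frac fK\sum_a|G^{(a)}-G|\le\frac fK\big(16\eta u+2\eta'|B|\big)G\le\frac\epsilon5G .$$

Now average over the tag of $c$, and sum over the light assignments and pairs $(\pi,\alpha)$ that yield $z$. Their contribution to $\Pr_x(A_C=z)$ lies in $(1\pm\epsilon/5)P_0$, where $P_0$ does not depend on row $c$.

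**Heavy assignments.** For a leader sequence $\ell\in[K]^H$, let $h=h(\ell)$ count the probes at which $z$ differs from the current leader. Those probes must carry the tags prescribed by $z$. If $V$ probes have tags, then $\mathbf 1\{V>m\}\le e^{V-m}$. So heavy assignments contribute at most
$$\sum_\ell(f/K)^h\,e^{h-m}\,e^{(e-1)fk}.$$
Decoy II produces $z$ with probability
$$Q(z)\ge\sum_\ell K^{-H-h}\int_0^1t^h(1-t)^{k-h}\,dt=\sum_\ell\frac{K^{-H-h}}{(k+1)\binom kh}.$$
Since $\binom kh(ef)^h\le e^{efk}$, the ratio of corresponding terms is at most $\Lambda e^{5fk-m}=\epsilon\gamma/16$.

Therefore $\Pr_x(A_C=z)\in(1\pm\epsilon/5)(P_0+\gamma Q(z))$ for every value of row $c$. As $(1+\epsilon/5)/(1-\epsilon/5)\le e^\epsilon$, this proves (1). ∎

### D. Proof of Theorem 2

**Upper bound.** The decoys cost at most $2\gamma N\le1$, and epoch 1 costs at most $M$.

In a complete epoch, $S_{j,a}$ is a sum of independent variables in $[0,1]$, with mean $n_j\mu_a$ and variance at most $n_j$. Apply Bernstein's inequality and the Laplace tail. With probability at least $1-4KHe^{-u}\ge1-1/N$, all fine scores are within $e_j$ of $n_j\mu_a$, and all coarse scores are within $e_j'$.

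On this event an optimal arm stays active. The new leader has gap at most $2e_j/n_j$, and every arm in $\mathcal A_{j+1}$ has gap at most $4e_j'/n_j$. Epoch $j+1$ has at most $\min\{N,2Kn_j/f\}$ cells, with fresh tags. If the score bounds hold up to epoch $j$, its conditional expected regret is therefore at most
$$4Ke_j/f+\min\{fN,\,8Ke_j'\}.\tag{3}$$
We have $u=O(\log^2N)$ and $f\ge K/N$. Substituting the parameters and summing gives
$$R=O(\log^5N)\Big(M+\frac1\epsilon+\sqrt{KN/f}+f\min\Big\{N,\frac K\epsilon,\frac{fk}\epsilon\Big\}\Big).$$
Our choice of $f$ makes $\sqrt{KN/f}=\max\{\sqrt{KN},\Psi_k\}$. It makes the last term at most $\Psi_k$, whichever of the three expressions attains $\Psi_k$.

**The first three terms of the lower bound.** Fact 1 gives $\min\{N,\sqrt{KN}\}$. If only arm 1 or only arm 2 pays a reward of $1$, the first slot costs $M/2$ in one of the two cases.

From now on, generate rows as $x_c(a)=\mathbf 1\{\omega_c\le\mu_a\}$ with independent uniform $\omega_c$. Give arm 1, or alternatively arm 2, the mean $1/2+D$, and give all others $1/2$. The two tables differ in $DN$ rows on average. Each row moves the law of any single action by at most $\epsilon$ in total variation. With $D=\min\{1/2,1/(2\epsilon N)\}$, the two laws are within $1/2$, so one instance has regret at least $DN/4$.

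**The term $\Psi_k$.** Let $R$ bound the regret on all Bernoulli instances. By Fact 1 we may assume $R\ge\sqrt N$, at the cost of a constant factor. We may also assume $R\le N/100$, since otherwise we are done. Put
$$\Delta=8R/N,\qquad n=\lfloor1/(32\Delta^2)\rfloor,\qquad k'=\min\{k,\lfloor N/n\rfloor\}.$$
Then $n=\Theta(N^2/R^2)$ and $1\le n\le N/2$.

Label arms $1,\dots,K-1$ good or bad by independent fair coins, and let arm $K$ be good. Good arms have mean $1/2$. Bad arms have mean $1/2-D$, with $D\le1/2$ chosen below.

*Every good arm is explored.* Fix the labels and a good arm $a$. If its mean is raised to $1/2+\Delta$, Markov's inequality gives $\Pr(N_a<n)\le2R/(\Delta N)=1/4$. This event depends on arm $a$ only through its first $n$ rewards. Their divergence between the two instances is at most $4n\Delta^2\le1/8$. By Pinsker's inequality, $\Pr(N_a\ge n)\ge1/2$ in the original instance.

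Choose a uniformly random set $C$ of $k'$ cells. Let $U_+$ and $U_-$ count the distinct good and bad arms among $1,\dots,K-1$ that appear in $A_C$. An arm with at least $n$ pulls appears with probability at least $1-(1-n/N)^{k'}\ge k'n/(2N)$. Bad arms receive at most $R/D$ pulls in expectation. Hence
$$\mathbb EU_+\ge\frac{Kk'n}{16N},\qquad\mathbb EU_-\le\frac{k'R}{ND}.\tag{4}$$

*Privacy limits this imbalance.* Form a hybrid table by keeping the rows in $C$ and setting $x_c(a)=\mathbf 1\{\omega_c\le1/2\}$ in all other rows. On the hybrid table, the label of $a$ has no influence on the run until $a$ is first played in a probe. Each newly seen arm thus has a fair label independent of the past. It follows that
$$Z=(3/2)^{U_+}(1/2)^{U_-}$$
is the final value of a mean-one martingale.

Let $Y$ count the rows in which the two tables differ. All of them lie outside $C$, and $\mathbb EY\le DN$. Condition on the labels, on $C$ and on all $\omega_c$, and apply (1) to these rows in turn. This gives $\mathbb E[Ze^{-\epsilon Y}]\le1$ on the true table. By Jensen's inequality, $\mathbb E\ln Z\le\epsilon DN$. With (4),
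$$\frac{Kk'n}{40N}\le\frac{k'R}{ND}+\epsilon DN .$$
Take $D=\min\{1/2,\,Kk'n/(80\epsilon N^2)\}$. Then $R\ge KnD/80$. There are three cases.

- If $D=1/2$, then $R^3=\Omega(KN^2)$.
- If $D<1/2$ and $k'=k$, then $R^5=\Omega(K^2N^2k/\epsilon)$.
- Otherwise $k'n\ge N/2$, and $R^3=\Omega(K^2N/\epsilon)$.

In every case $R=\Omega(\Psi_k)$. ∎

### E. Proof of Theorem 3

For the upper bound, run Algorithm 1 with $f=1$ and $\eta=\eta'=\epsilon/2$. Given the tags, a row affects just two scores, so the whole action sequence is $\epsilon$-private. The regret follows from (3).

The lower bounds $M$ and $\sqrt{KN}$ are as before. For the remaining term, let $\Pr_0$ refer to the instance with all means $1/2$. Choose $a$ with $\mathbb E_0N_a\le N/K$. Raise its mean to $1/2+D$ one cell at a time, *from the last cell to the first*, using tables with independent entries.

When cell $c$ is changed, all earlier cells still have their original law. So $A_c=a$ has probability $\Pr_0(A_c=a)$. The entry $x_c(a)$ matters only on this event. For any cell $c'$, the change in $\Pr(A_{c'}=a)$ therefore has size
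$$D\,\big|\Pr(A_c=A_{c'}=a\mid x_c(a)=1)-\Pr(A_c=A_{c'}=a\mid x_c(a)=0)\big|\le2\epsilon D\Pr\nolimits_0(A_c=a),$$
by (1) with $C=\{c,c'\}$.

Sum over $c$ and average over $c'$. In the final instance,
$$\mathbb EN_a/N\le1/K+2\epsilon DN/K .$$
For $D=\min\{1/2,K/(8\epsilon N)\}$ this is at most $3/4$, so the regret is at least $DN/4$. ∎

### F. Proof of Theorem 4

Give the observer the estimates, both outcomes in Step 2, the verdict, and all actions outside agent 1's audit. These determine every message.

The law of this enlarged view is a product of conditional laws, one per stage. Each stage's schedule is determined by the earlier revealed values. Row $c$ enters only the factor of the stage containing $c$. Outside the audit, Facts 2 and 3 bound the change in that factor by $e^\epsilon$.

It remains to treat a cell $c$ in the audit. If the horizon ends before the verdict, its reward is unused. Otherwise fix the audit probes $C$, a pattern $z$ and a verdict $y$. Let $P_x$ be the probability of $(z,y)$. Let $P_0$ be the same probability when the reward of $c$ is left out of every test, with selections unchanged. Since $P_0$ does not depend on row $c$, it suffices to prove $|P_x-P_0|=o(P_0)$ uniformly.

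Write $\lambda_{c'}\le1/(kL^2)$ for the selection probability of cell $c'$, and $\lambda=\lambda_c$. Condition on the number of copies and on the selections of all cells except $c$. Let $p_r$ and $p_r'$ be the probabilities that copy $r$ outputs $y$ without and with $c$.

Adding a sample moves the test statistic by at most $b$. Also, $t\mapsto\mathbb E\,s(t-U)$ has derivative at most $1/(\xi L)$. Together with Fact 3, this gives
$$|p_r'-p_r|\le\min\{\rho,\ e^bp_r,\ e^b(1-p_r)\},\qquad\rho=b/(\xi L).\tag{5}$$
Including $c$ changes the conditional probability of $y$ by
$$D=F(p+\lambda(p'-p))-F(p),$$
where $F(p)=p$ for one copy. By Lemma 3 and (5), $|D|\le4\lambda e^bF(p)$.

**Case 1: $c\notin C$.** The relative change is at most $4\lambda e^b=o(1)$, however large $C$ is. This proves coalition privacy.

**Case 2: $c\in C$ and $z_c=\ell$.** No copy selected $c$, so $P_x=P_0$.

**Case 3: $c\in C$ and $z_c\ne\ell$.** The change $D$ occurs entirely on the event that $c$ is selected. With $J$ copies, the corresponding baseline is $(1-(1-\lambda)^J)F(p)\ge J\lambda F(p)/2$. These runs therefore contribute at most $(8e^b/J)P_0$ to $|P_x-P_0|$.

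Now consider runs with one copy. Let $j\ge1$ be the number of probes at which $z$ shows a selection, and let $\Pi$ be the product of their selection probabilities. Let $p_0$ be the probability that a copy outputs $y$ given that it selects no probe. By (5) and Fact 3, these runs contribute at most
$$\Pi\min\{\rho,\,e^{bj}p_0\}.\tag{6}$$

We bound $P_0$ from below using runs with $J$ copies. Require that the first $J/2$ copies select no probe and that at least one of them outputs $y$. Require that the other copies together select exactly the $j$ indicated probes. The relevant probabilities are as follows.

- No forbidden selection occurs with probability at least $1-J/L^2\ge1/2$.
- Each required cell $c'$ is selected with probability at least $J\lambda_{c'}/4$.
- Given these events, one of the first $J/2$ copies outputs $y$ with probability at least $\frac12\min\{1,Jp_0/2\}$.
- The verdict is then $y$ with probability at least $1/2$.

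Thus
$$P_0\ge\frac{\xi}{8J}\Big(\frac J4\Big)^j\,\Pi\,\min\{1,Jp_0/2\}.$$
The ratio of (6) to this bound is at most
$$\frac{8J}\xi\Big(\frac4J\Big)^j\max\Big\{\rho,\frac{2e^{bj}}J\Big\}\le\frac{32}\xi\max\Big\{\rho,\frac{2e^b}J\Big\}=O(L^{-3/8}),$$
where we used $4e^b\le J$. All these error bounds depend only on $L$. ∎

### G. Proof of Theorem 5

Constants may depend on the instance, the network and $\epsilon$.

**Upper bound.** Step 1 and the flooding delays cost $o(L)$. Hoeffding's inequality and the Laplace tail give $\hat\mu_a-\mu_a=O_P(L^{-1/4})$. They also show that, for each fixed $\zeta>0$, all estimates exist and are within $\zeta$ except with probability $e^{-\Omega(\sqrt L)}$.

*A wrong candidate.* This event has probability $e^{-\Omega(\sqrt L)}$, so Step 2 contributes $o(1)$ on it. Condition on Step 1.

If $\mu_\ell\le\theta$, the first check passes with probability $e^{-\Omega(L^{3/2})}\le1/T$.

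Otherwise the best arm $a$ has $\mu_a>\theta$. Since $\varphi$ is non-increasing, $\mathbb E_{\mu_a}e^\varphi\le1$, and so $\mathbb Ee^{Z_a}\le1$. As $s(z)\le e^z$, a test with threshold $h$ passes with probability at most $e^{-h}$. The audit lasts at most $e^{h_1}$ slots and is reached with probability at most $e^{-h_1}$. A passing verdict needs a passing copy, and the expected number of copies is at most $2$. So we commit with probability at most $2e^{-h_1-h_2}=2/T$.

Apart from falling back, wrong candidates therefore cost $O(1)$.

*The right candidate.* Steps 2 and 3 pull $a$ at most $n_a+(1+\xi)n_a'\le3L^2$ times in conditional expectation. Estimates that are off by more than $\zeta$ thus contribute $o(1)$. We have $h_1/L\to\kappa$, and eventually $d_b\ge d_{b_0}$ for each fixed $b_0$. Let $T\to\infty$, then $\zeta\to0$, then $b_0\to\infty$. By Lemma 1, this cost divided by $L$ is asymptotically at most the right side of (2).

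*Falling back.* The map $s$ preserves the order of the arm means, so falling back costs $O(L)$ by Fact 2. It suffices to show that its probability tends to $0$.

With probability tending to $1$, Step 1 succeeds, the candidate is right, all $n_a,n'_a$ are $O(L)$, and one copy is used. The first check passes with probability tending to $1$, because $\psi(\mu^*)-\psi(\theta)$ has order $\xi\gg L^{-1/4}$.

In either test, with threshold $h$, the mean of $Z_a$ would be at least $h+2\xi L$ under $P_{\hat\mu_a}$. The estimation error changes this by $O_P(bL^{3/4})$, and the standard deviation is $O_P(b\sqrt L)$. Both are $o_P(\xi L)$. Hence $\min_aZ_a-h-U\to\infty$ in probability, and both tests pass with probability tending to $1$.

**Lower bound.** Fix a suboptimal arm $a$ and an admissible mean $\nu>\mu^*$. The alternative instance replaces $\mu_a$ by $\nu$. Put
$$d=d_\epsilon(\mu_a,\nu)\le I=\mathrm{kl}(\mu_a,\nu).$$
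Call the first $k_0=\min\{k-1,\lfloor N/2\rfloor\}$ cells *early* and the rest *late*. Let $N'$ and $N''$ count the early and late pulls of $a$. Draw their successive rewards from two separate i.i.d. lists. Fix $\alpha,\alpha'\ge0$ and $\zeta>0$, and let $n=\lfloor\alpha L\rfloor$ and $n'=\lfloor\alpha'L\rfloor$.

Call a function $g\ge0$ of the first $n$ early rewards *stable* if changing one argument changes it by a factor of at most $e^\epsilon$. Take $\varphi$ and $Q$ from Lemma 1 with $\beta=\epsilon$. Let $(X_i,Y_i)$ be independent optimal couplings of $P_{\mu_a}$ and $Q$.

The variables $\epsilon\mathbf 1\{X_i\ne Y_i\}+\varphi(Y_i)$ are bounded and have mean $d$. So the event $\mathcal G$ that the first $n$ of them sum to at most $nd+\zeta L$ has probability $1-o(1)$. Every stable $g$ satisfies
$$\mathbb E_\nu g=\mathbb E\big[g(Y)e^{-\sum_i\varphi(Y_i)}\big]\ge e^{-nd-\zeta L}\,\mathbb E[g(X)\mathbf 1_{\mathcal G}].\tag{7}$$

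Fixing all early actions fixes the row in which each early reward is used. By (1), the conditional probability of any fixed early action sequence, together with one fixed late action, is therefore stable. Nonnegative combinations of stable functions are stable.

*Early pulls.* Suppose $\kappa>0$, and apply (7) to $g(x)=\Pr(N'\le n\mid x)$. The regret on the alternative is $T^{o(1)}$, so $\mathbb E_\nu g\le T^{o(1)}/(k_0-n)=T^{-\kappa+o(1)}$. Taking $\zeta$ small gives
$$\Pr\nolimits_\mu(N'\le\alpha L)\to0\qquad\text{whenever }\alpha d<\kappa.\tag{8}$$

*All pulls.* Let $V$ be the fraction of late cells that do not play $a$. Define
$$g(x)=\mathbb E\big[V\mathbf 1\{N'\le n\}\mid x\big],$$
with the late rewards of $a$ drawn from $P_\nu$. This function is stable, and $\mathbb E_\nu g\le T^{-1+o(1)}$.

Let $\mathcal G'$ be the event that $\sum\ln(dP_{\mu_a}/dP_\nu)$, over the first $n'$ entries of the late list, is at most $n'I+\zeta L$. It has probability $1-o(1)$ in the original instance. For large $T$, the event $N''\le n'$ implies $V\ge1/2$, and it depends on the late list only through those $n'$ entries. Changing their measure gives
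$$g(x)\ge\tfrac12e^{-n'I-\zeta L}\,\Pr\nolimits_\mu(N'\le n,\ N''\le n',\ \mathcal G'\mid x).$$
Insert this in (7) and take $\zeta$ small. Then
$$\Pr\nolimits_\mu(N'\le\alpha L,\ N''\le\alpha'L)\to0\qquad\text{whenever }\alpha d+\alpha'I<1.\tag{9}$$

Apply (8), and apply (9) on a finite grid of pairs $(\alpha,\alpha')$. For every $\zeta>0$, with probability tending to $1$ we have $dN'\ge(\kappa-\zeta)L$ and $dN'+IN''\ge(1-\zeta)L$. On this event,
$$N_a=\Big(\frac1d-\frac1I\Big)dN'+\frac{dN'+IN''}{I}\ge\Big(\frac{\kappa-\zeta}{d}+\frac{1-\kappa}{I}\Big)L .$$
Let $\zeta\to0$ and $\nu\downarrow\mu^*$, and sum over the suboptimal arms. This proves the lower bound, and hence the limit in (2).

**Coalition privacy.** With no early cells, the lower-bound argument uses no privacy and gives the value at $\kappa=0$. Algorithm 2 run with $k=1$ attains that value, and by Theorem 4 it is private against coalitions of every size. ∎
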